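# Online makespan scheduling of equal-length jobs with processing set restrictions: the ratio 2 is optimal on many machines

Claude

*Autonomous unpublished manuscript*

**Abstract**: Jobs of equal length arrive over time, each with its own set of eligible machines, and must be scheduled without preemption on $m$ uniform parallel batch machines to minimize makespan. We prove that the optimal competitive ratio is exactly 2 when $m$ is unbounded. The lower bound holds even for randomized algorithms, identical machines of capacity one, and two eligible machines per job. We also determine the additive term needed for a smaller ratio. For each fixed ratio strictly between 3/2 and 2, a term of $\Theta(\log m)$ processing times is necessary and sufficient. For a ratio below 3/2, no additive term suffices when $m$ is large. For equal speeds, we give a deterministic algorithm with ratio $2-\Omega(1/\log m)$, whose running time is exponential in $m$.

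## 1. Introduction

An instance consists of a set $\mathcal J$ of $n$ jobs and a set $\mathcal M=\{M_1,\dots,M_m\}$ of machines. Every job has length $p$. Job $j$ has a *release time* $r_j\ge0$ and a nonempty *processing set* $\mathcal M_j\subseteq\mathcal M$ of machines on which it may run. Machine $M_i$ has a *speed* $v_i$ and a *capacity* $K_i$. It processes one batch of at most $K_i$ jobs at a time, without interruption, in time $p/v_i$. Write $\bar p=\max_i p/v_i$. The objective is the makespan $C_{\max}$, and $OPT$ denotes its minimum value. Li [1] solved this problem offline in polynomial time.

We study the online problem $Q\,|\,online,r_j,p_j=p,\mathcal M_j,p\text{-}batch,K_i\,|\,C_{\max}$. The machines and $p$ are known in advance, but job $j$ and its processing set are revealed only at time $r_j$. A released job may wait before it is assigned.

An algorithm is *$(c,\beta)$-competitive* if $C_{\max}\le c\cdot OPT+\beta\bar p$ on every instance. It has *competitive ratio* $c$ if this holds with $\beta=0$. For a randomized algorithm, the instance is fixed in advance and $C_{\max}$ is replaced by its expectation.

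Ratio 2 follows from a general method of Shmoys, Wein and Williamson [2], which makes no use of equal lengths. Equal lengths are known to allow better ratios on two identical machines, and on identical machines with nested processing sets [3, 4]. We show that in general they do not. More precisely, the least additive term $\beta$ attainable on all systems of $m$ machines behaves as follows, both for deterministic and for randomized algorithms.

| Fixed ratio $c$ | Additive term for large $m$ |
|---|---|
| $c\ge2$ | $0$, by [2] |
| $3/2<c<2$ | $\Theta(\log m)$ |
| $c<3/2$ | no finite term suffices |

Four special types of processing sets are common in the literature [5]. They are *inclusive* if they form a chain, and *nested* if any two are disjoint or comparable. They are *interval* sets if each consists of consecutively numbered machines. They are *tree-hierarchical* if each is the path from a node to the root in a given tree on $\mathcal M$. We call these four types *structured*.

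The paper proceeds as follows. Section 2 discusses earlier work. Section 3 proves the lower bounds, all of which use identical machines of capacity one. In particular, with two eligible machines per job, every competitive ratio is at least $2-O(\sqrt{\log\log m/\log m})$. Section 4 gives $(3/2+\varepsilon,\,O(\varepsilon^{-2}\log(m/\varepsilon)))$-competitive algorithms for arbitrary speeds and capacities. One is randomized and polynomial, and the other is deterministic and exponential in $m$. Section 5 gives ratio $2-\Omega(1/\log m)$ for equal speeds. For structured processing sets, Sections 4 and 5 give deterministic polynomial algorithms whose guarantees do not depend on $m$. Section 6 lists the remaining questions.

## 2. Literature Review

Scheduling with processing sets is surveyed in [5], and its online versions in [6]. Lee, Leung and Pinedo [3] solved the offline makespan problem for equal-length jobs with release times on uniform machines. Li [1] extended this to batch machines of different capacities, with running time $O(n^{5/2}m^{3/2}\log(mn))$. We use his algorithm whenever an optimal offline schedule is needed.

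The online method of [2] works in rounds. Each round schedules all waiting jobs optimally and ignores new arrivals. If the last round directly follows a round that began at time $s$, then $C_{\max}\le s+OPT+(OPT-s)$. Otherwise the last round begins at a release time. In both cases $C_{\max}\le2\,OPT$.

For equal lengths and two identical machines, Lee et al. [3] obtained the optimal deterministic ratios $(1+\sqrt5)/2$ for arbitrary processing sets and $\sqrt2$ for inclusive ones. Xu and Liu [4] gave optimal deterministic algorithms for nested and inclusive sets on any number of identical machines. Zhang, Cai and Wong [7] treated equal-length jobs on identical batch machines without processing sets. For arbitrary processing sets and unbounded $m$, the best deterministic bounds that we know of are $(1+\sqrt5)/2$ and 2. With unequal lengths but no processing sets, ratio 3/2 is attainable on identical machines [8], and slightly less for each fixed $m$ [9].

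Several of our tools have precedents. Adversaries that concentrate on ever smaller sets of machines go back to Azar, Naor and Rom [10], in whose model jobs must be assigned at once. Our deterministic rule in Section 4 uses a pessimistic estimator [11]. The calculation that produces 3/2 in Lemma 5 is a discrete analogue of a classical estimate for delay differential equations [12]. Starting jobs on a shifted time grid, as in Section 5, is a familiar device for equal lengths [4, 7].

## 3. Lower bounds for identical machines

In this section $p=1$, all speeds and capacities are 1, and all release times are integers. We write $[q]=\{1,\dots,q\}$.

The adversary keeps many machines fully loaded. It repeatedly passes to a subset of them whose past work could have been done by other machines, and gives this subset new jobs.

Fix integers $k\ge2$, $L\ge1$ and $q\ge2$, and put $T=kL$. Let $D$ be a finite set of *coordinates* and $\mathcal B$ a family of nonempty subsets of $D$. There are two kinds of machines:

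- one *worker* for each $w\in[q]^D$;
- one *helper* for each pair $(B,u)$ with $B\in\mathcal B$ and $u\in[q]^{D\setminus B}$.

Let $h(B,w)$ be the helper $(B,w|_{D\setminus B})$. The number of machines is at most $(1+|\mathcal B|)q^{|D|}$.

The adversary gradually *fixes* coordinates to values. Let $X$ be the set of workers that agree with all values fixed so far. Jobs come in *classes*, and each class has a *list*, which is a subfamily of $\mathcal B$. Releasing a class means releasing, for each $w$ in the current set $X$, one job *owned* by $w$, with processing set
$$\{w\}\cup\{h(B,w): B\text{ is in the list}\}.$$
A released class is *live* until the adversary *retires* it. Retirement is only bookkeeping, and the jobs of a retired class must still be processed.

Step $t$, for $t=0,\dots,k-1$, takes place at time $tL$. In it the adversary fixes some unfixed coordinates, retires some live classes, and then releases new classes. It obeys two rules.

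(a) A class is retired in a step only if, for some $B$ in its list, all coordinates of $B$ become fixed in that step.

(b) After every step, for each $s=0,\dots,k-1$, at most $T-sL$ live classes have release time at least $sL$.

Let $X_t$ be the set $X$ after step $t$.

**Lemma 1.** *Every instance generated under rules (a) and (b) has $OPT\le T$.*

*Proof.* For a worker $w$, let $t(w)$ be the largest $t$ with $w\in X_t$. All jobs owned by $w$ are released by step $t(w)$. Assign to $w$ those whose classes are live after step $t(w)$. The class of any other job of $w$ was retired in a step $t\le t(w)$. Assign that job to $h(B,w)$, with $B$ as in rule (a).

Suppose a helper $(B,u)$ receives jobs. The set $B$ determines the step $t$ in which their classes were retired, and their owners lie in $X_t$. Since $B$ is fixed on $X_t$, the map $w\mapsto h(B,w)$ is injective there. So these jobs have a single owner, and their classes were all live after step $t-1$.

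By rule (b), every machine therefore receives at most $T-sL$ jobs released at or after $sL$, for each $s$. Processing them in order of release finishes by time $T$. □

A job is *final* if its owner lies in $X_{k-1}$ and its class is live after the last step.

**Lemma 2.** *Suppose that after the last step, every set in the list of a live class has at least $d$ unfixed coordinates. Then at most $|\mathcal B|q^{-d}|X_{k-1}|$ helpers are eligible for final jobs.*

*Proof.* For each such set $B$, every value of the map $w\mapsto h(B,w)$ on $X_{k-1}$ has at least $q^d$ preimages. □

Our first two constructions keep one live class in each of $T$ *positions*. Step 0 fills all positions and fixes nothing. In step $t\ge1$, the adversary chooses a set $A_t$ of $L$ positions, retires their classes, and refills them with new classes. Rule (b) holds because there are $T$ live classes, and only $(k-s)L$ classes are released from step $s\ge1$ onward. It remains to specify the lists and the coordinates to be fixed.

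**Construction I.** Let $L=1$, $k=T$, $D=[2T-1]$ and $q=T^{T+3}$. Let $\mathcal B$ consist of the singletons. The $x$-th class released has list $\{\{x\}\}$, and coordinate $x$ is fixed when this class is retired. Rule (a) holds, and Lemma 2 applies with $d=1$. Every job has exactly two eligible machines, and there are $2^{O(T^2\log T)}$ machines.

**Construction II.** Let $k$ and $L$ be arbitrary. By Hoeffding's inequality, a Hamming ball of radius $2T$ contains at most a fraction $e^{-T}$ of $\{0,1\}^{8T}$. So we can greedily choose $2^T$ words at pairwise distance at least $2T$. Encode a word $y$ as the set $\{2i-y_i:i\in[8T]\}$. This gives, for each set $A$ of $L$ positions, a set $C_A\subseteq[16T]$ of size $8T$, such that
$$|C_A\setminus C_{A'}|\ge2T\qquad\text{whenever }A\ne A'.$$

Let $D=[k-1]\times[16T]$ and $q=2^k$. Let $\mathcal B$ consist of the sets $B(t,A)=\{t\}\times C_A$. The class placed in position $i$ in step $s$ has the list
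$$\{B(t,A): s<t\le k-1,\ i\in A\}.$$
Step $t$ fixes the coordinates of $B(t,A_t)$, so rule (a) holds. If this class is never retired, then $i\notin A_t$ for all $t>s$. Hence every $B(t,A)$ in its list has $A\ne A_t$, and Lemma 2 applies with $d=2T$. We have $|\mathcal B|\le k2^T$, so there are $2^{O(k^2T)}$ machines.

Put $Z=\binom TL$. Both constructions satisfy
$$q^d>2T\,|\mathcal B|\,Z^{k-1}.\tag{1}$$
In Construction I this follows from $2T(2T-1)<T^4$. In Construction II the right side is at most $2kT\cdot2^{kT}<2^{2kT}$.

**Lemma 3.** *In either construction, the adversary can force $C_{\max}\ge2T-L$ against every deterministic algorithm.*

*Proof.* Call $w\in X_t$ *clean after step $t$* if, before time $tL$, machine $w$ has started no job of a class that is live after step $t$. The adversary ensures that at least a fraction $Z^{-t}$ of $X_t$ is clean after step $t$. This is trivial for $t=0$.

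During $[(t-1)L,tL)$, a worker starts at most $L$ jobs. So for each worker that was clean after step $t-1$, some set of $L$ positions contains all live classes from which it has started a job. One such set serves at least a fraction $1/Z$ of these workers. Choose it as $A_t$.

The possible values of the coordinates now to be fixed divide $X_{t-1}$ into parts of equal size. Choose a part in which the proportion of workers served by $A_t$ is at least the average. These workers are clean after step $t$, and their proportion is at least $Z^{-t}$.

After the last step, there are at least $Z^{-(k-1)}|X_{k-1}|$ clean workers. By Lemma 2, helpers start at most $2T|\mathcal B|q^{-d}|X_{k-1}|$ final jobs during $[0,2T)$. By (1), this is less than the number of clean workers.

So some clean worker $w$ has none of its $T$ final jobs started by a helper before time $2T$. Either a helper starts one of them at time $2T$ or later, or $w$ processes all of them from time $(k-1)L=T-L$ onward. In both cases $C_{\max}\ge2T-L$. □

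**Lemma 4.** *On sufficiently many disjoint copies of either construction, every randomized algorithm has an instance with $OPT\le T$ and expected makespan at least $2T-L-1$. The number of machines remains $2^{O(T^2\log T)}$ for Construction I and $2^{O(k^2T)}$ for Construction II.*

*Proof.* In each step $t\ge1$, the adversary has $Y$ options, where $Y=Zq$ in Construction I and $Y=Zq^{8T}$ in Construction II. Take $H=2TY^{k-1}$ copies, which respects the stated bounds on the number of machines. In each copy and step, choose an option uniformly and independently. Lemma 1 gives $OPT\le T$.

Fix a deterministic algorithm. The choices before step $t$ determine its schedule before time $tL$. Given these choices, designate in each copy the option prescribed in the proof of Lemma 3.

Conditional on all earlier steps, the copies pick their designated options independently, each with probability $1/Y$. These events are therefore independent over all copies and steps. With probability at least
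$$1-\bigl(1-Y^{-(k-1)}\bigr)^H\ge1-e^{-2T},$$
some copy picks its designated option in every step, and then $C_{\max}\ge2T-L$. The expected makespan is thus at least $2T-L-1$. Averaging over the coins of a randomized algorithm gives one fixed instance with this bound. □

Adding machines that are eligible for no job changes nothing. Given a large $m$, we may therefore use Construction I with $T=\Theta(\sqrt{\log m/\log\log m})$. This proves our main result.

**Theorem 1.** *Consider unit jobs with integer release times and two eligible machines each, on $m$ identical machines of capacity one. Every deterministic or randomized online algorithm has competitive ratio at least $2-O(\sqrt{\log\log m/\log m})$. Consequently, when $m$ is unbounded, the optimal competitive ratio of $Q\,|\,online,r_j,p_j=p,\mathcal M_j,p\text{-}batch,K_i\,|\,C_{\max}$ is exactly 2.*

For deterministic algorithms, the bound $2T-1$ of Construction I is exact for every $T\ge2$. Indeed, if $OPT\le T$, then all jobs are released by time $T-1$. An algorithm that replans optimally at every integer time then needs at most $T$ more units.

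Next fix $1\le c<2$, and choose $k$ with $1/k\le(2-c)/2$. For large $m$, use Construction II with $T=\Theta(\log m)$, where the constants depend on $c$. By Lemma 4, a $(c,\beta)$-competitive algorithm has $\beta\ge(2-c)T/2-1$. Hence:

**Theorem 2.** *For each fixed $1\le c<2$, every deterministic or randomized $(c,\beta)$-competitive algorithm for unit jobs with arbitrary processing sets on $m$ identical machines of capacity one has $\beta=\Omega(\log m)$.*

For the last lower bound, we let $T$ grow while the machines stay fixed. Let $N=k!$, $q=kN$, $T=Nb$ and $L=T/k$, where $b$ is any positive integer. A *bundle* consists of $b$ classes with the same list $\{\{x\}\}$, and each bundle has its own coordinate $x$.

Step 0 releases $N$ bundles. Just before step $t\ge1$, each earlier step has $N/t$ live bundles. From each of these $t$ collections, retire a uniformly random subset of $N/(t(t+1))$ bundles. Fix their coordinates to independent uniform values, and release $N/(t+1)$ new bundles.

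Rule (a) is clear. Rule (b) holds because $(t+1-s)T/(t+1)\le T-sL$ for $s\le t\le k-1$. So $OPT\le T$, and the number of machines depends only on $k$. At the end there are $N$ unfixed coordinates. Thus there are $Tq^N$ final jobs, eligible on $q^N$ workers and $Nq^{N-1}=q^N/k$ helpers.

Fix a deterministic algorithm, and condition on steps $0,\dots,t$, where $t\le k-2$. The workers of $X_t$ start at most $L|X_t|$ jobs during $[tL,(t+1)L)$. A live class stays live to the end with probability
$$\prod_{s=t+1}^{k-1}\frac{s}{s+1}=\frac{t+1}{k}.$$
Whichever classes are retired, a worker of $X_t$ stays in $X$ with probability $q^N/|X_t|$. So the expected number of final jobs started by workers before time $T-L$ is at most
$$q^NL\sum_{t=0}^{k-2}\frac{t+1}{k}=q^N\,\frac{T-L}{2}.$$

From time $T-L$ onward, workers start at most $q^N(C_{\max}-T+L)$ final jobs. Helpers process at most $q^NC_{\max}/k$ final jobs in total. Counting all final jobs and taking expectations gives
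$$T\le\frac{T-L}{2}+\mathbb E[C_{\max}]-(T-L)+\frac{\mathbb E[C_{\max}]}{k},$$
that is, $\mathbb E[C_{\max}]\ge\frac{3k-1}{2k+2}\,T$. Averaging extends this to randomized algorithms. Given $c<3/2$, choose $k$ with $\frac{3k-1}{2k+2}>c$ and let $b\to\infty$. We obtain:

**Theorem 3.** *For each $c<3/2$ and all sufficiently large $m$, no deterministic or randomized algorithm on $m$ identical machines of capacity one is $(c,\beta)$-competitive for any $\beta$. This holds for unit jobs with two eligible machines each.*

## 4. Algorithms for unequal speeds

In this section speeds and capacities are arbitrary, and $T=OPT$. For $S\subseteq\mathcal M$ and $I\subseteq\mathcal J$, put
$$\mu(S)=\sum_{M_i\in S}K_iv_i/p,\qquad I[S]=\{j\in I:\mathcal M_j\subseteq S\}.$$
Note that $|S|\le\bar p\,\mu(S)$. We use two facts.

(F1) If all jobs of $I$ are released at time $s$ or later, then $|I[S]|\le(T-s)^+\mu(S)$. This holds because an optimal schedule processes $I[S]$ on $S$ within $[s,T]$.

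(F2) If all jobs of $I$ are available and $|I[S]|\le x\,\mu(S)$ for all $S$, then $I$ can be processed in time $x+\bar p$. To see this, give each $M_i$ a sequence of $\lceil xv_i/p\rceil$ batches, and match jobs to places in these batches by Hall's theorem.

The algorithm keeps $R$ queues and serves them cyclically.

**CycleJobs ($R$):**

Step 1. If all released jobs have been processed, wait for the next release.

Step 2. The released jobs that have not yet been placed in a queue form a *group*, which may be empty. Distribute them among the queues by a *dealing rule*.

Step 3. Remove all jobs from the next queue in cyclic order, and process them by an optimal offline schedule. When they are finished, or immediately if there are none, return to Step 1.

One execution of Steps 2 and 3 is a *visit*. Let $Q_a$ be the set of all jobs ever dealt to queue $a$. A run has *error $(\eta,\lambda)$* if
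$$|(I\cap Q_a)[S]|\le\frac{|I[S]|}{R}+\frac{\eta\,|\mathcal J[S]|}{R}+\lambda|S|\tag{2}$$
for every $a$, every $S$, and every union $I$ of at most $R$ consecutive groups.

**Lemma 5.** *A run with error $(\eta,\lambda)$ satisfies*
$$C_{\max}\le\Bigl(\frac32+\frac1{2R}+2\eta\Bigr)T+2R(\lambda+1)\bar p.$$

*Proof.* Let $t_0$ be the release time that ends the last wait, or the first release time if there is no wait. Number the visits from then on as $0,1,2,\dots$, and continue with empty visits of zero duration at the end. Let $t_h$ be the start of visit $h$, and put $t_h=t_0$ for $h<0$.

The jobs processed in visit $h$ come from the groups of visits $\max\{0,h-R+1\},\dots,h$. All jobs of these groups are released at time $t_{h-R}$ or later. Put $\Delta=\eta T/R+(\lambda+1)\bar p$ and $\delta=T/R+\Delta$. By (2), (F1) and (F2),
$$t_{h+1}-t_h\le\frac{(T-t_{h-R})^+}{R}+\Delta\le\delta.\tag{3}$$

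We may assume $C_{\max}>T$. Let $g\ge1$ be the first index with $t_g>T$, and put $x=T-t_{g-1}\ge0$. Then $t_g\le T-x+\delta$. All jobs have been dealt once Step 2 of visit $g$ is complete, so $C_{\max}\le t_{g+R}$.

For $0\le i<R$ we have $T-t_{g-1-i}\le x+i\delta$. By (3), visit $g+R-1-i$ lasts at most $(x+i\delta)/R+\Delta$. Summing over $i$,
$$C_{\max}\le(T-x+\delta)+x+\frac{R-1}{2}\delta+R\Delta=\Bigl(\frac32+\frac1{2R}\Bigr)T+\frac{3R+1}{2}\Delta.$$
The lemma follows from $(3R+1)/2\le2R$. □

The dealing rule cannot know which set $S$ will become the bottleneck, so it must balance all sets at once.

**Lemma 6.** *Let $R\ge2$. There is a deterministic dealing rule whose runs have error $(2/R,\ 2R\ln(4Rm))$. Dealing the jobs independently and uniformly at random gives error $(2/R,\ 2R(\ln(4Rm)+\xi))$, for a random variable $\xi\ge0$ with $\mathbb E[\xi]\le1$.*

*Proof.* Deal the jobs one at a time in order of release, breaking ties by index. Let $N_S$ count the jobs dealt so far with $\mathcal M_j\subseteq S$, and let $N_{S,a}$ count those among them dealt to queue $a$. Put $\theta=1/R$ and
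$$\Phi=\sum_{S\ne\emptyset}\ \sum_{a=1}^R\ \sum_{\sigma=\pm1}m^{-|S|}\,(1+\sigma\theta)^{N_{S,a}}\Bigl(1+\frac{\sigma\theta}{R}\Bigr)^{-N_S}.$$
Initially $\Phi=2R\bigl((1+1/m)^m-1\bigr)\le4R$. Averaged over the $R$ choices for the next job, each term keeps its current value.

The deterministic rule chooses a queue that minimizes $\Phi$. Then $\Phi\le4R$ throughout, and we put $\xi=0$.

Under random dealing, $\Phi$ is a nonnegative martingale. Let $\xi\ge0$ be the least number such that $\Phi\le4Re^{\xi}$ throughout. Doob's maximal inequality gives $\Pr[\xi>x]\le e^{-x}$, so $\mathbb E[\xi]\le1$.

In both cases, put $\Lambda=|S|(\ln(4Rm)+\xi)$. Each term of $\Phi$ is at most $4Re^\xi$. Taking logarithms and using $u/(1+u)\le\ln(1+u)\le u$, we find that at all times
$$\frac{\sigma\theta}{1+\sigma\theta}\,N_{S,a}\le\frac{\sigma\theta}{R}\,N_S+\Lambda.$$
Multiplying by $(1+\sigma\theta)/\theta$ gives
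$$\sigma\Bigl(N_{S,a}-\frac{N_S}{R}\Bigr)\le\frac{\theta N_S}{R}+\frac{(1+\sigma\theta)\Lambda}{\theta}.$$
Apply this with $\sigma=-1$ just before $I$ is dealt, and with $\sigma=1$ just afterwards. Since $N_S\le|\mathcal J[S]|$, the sum of the two inequalities gives (2) with $\eta=2\theta$ and $\lambda|S|=2\Lambda/\theta$. □

Taking $R=\lceil9/(2\varepsilon)\rceil$ in Lemmas 5 and 6 yields:

**Theorem 4.** *For $0<\varepsilon\le1/2$, the problem $Q\,|\,online,r_j,p_j=p,\mathcal M_j,p\text{-}batch,K_i\,|\,C_{\max}$ has a deterministic and a randomized $(3/2+\varepsilon,\ O(\varepsilon^{-2}\log(m/\varepsilon)))$-competitive algorithm. The randomized algorithm runs in time polynomial in the input size and $1/\varepsilon$. The deterministic one needs an additional factor $2^m$.*

Theorems 2, 3 and 4 establish the table in Section 1.

Now suppose that the processing sets are structured. Give each job a *representative* machine in its processing set. For inclusive, nested or interval sets, take the machine of smallest index. For tree-hierarchical sets, take the machine farthest from the root. In each case, the processing sets with a common representative form a chain.

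Within each group, sort the jobs with a common representative by nondecreasing $|\mathcal M_j|$, and deal them to the queues in rotation. The jobs with $\mathcal M_j\subseteq S$ form a prefix of each sorted sequence, and this prefix is empty unless the representative lies in $S$. So from a group $G$, each queue receives at most $|G[S]|/R+|S|$ jobs of $G[S]$. The error is therefore $(0,R)$, and Lemma 5 with $R=\lceil1/(2\varepsilon)\rceil$ gives:

**Theorem 5.** *For inclusive, nested, interval or tree-hierarchical processing sets and $0<\varepsilon\le1/2$, the problem of Theorem 4 has a deterministic $(3/2+\varepsilon,\ O(\varepsilon^{-2}))$-competitive algorithm that runs in time polynomial in the input size and $1/\varepsilon$.*

## 5. Algorithms for equal speeds

We now remove the additive term when all speeds are equal. Capacities remain arbitrary. Scale time so that every batch takes one unit, and put $T=OPT\ge1$.

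*Slots* are the unit intervals starting at $1/2,3/2,5/2,\dots$, and we name a slot by its start. At time $t$, let $T_t$ be the optimal makespan of the jobs released so far. Let $\chi_t$ be the least number of slots needed for the jobs waiting at time $t$. Clearly $\chi_t\le T_t$. Slot $t$ is *critical* if $t\ge T_t-1$.

Let $\mathcal A$ be a deterministic online algorithm, and let $C_{\mathcal A}$ be its makespan.

**GuardJobs ($\mathcal A$):**

Step 1. Simulate $\mathcal A$, and move each of its batches to the first slot that starts no earlier than the batch. This gives a feasible *reference schedule* of makespan $C'\le C_{\mathcal A}+1$. The contents of its slot $t$ are known at time $t$.

Step 2. In a critical slot, execute the first slot of an optimal schedule for the waiting jobs.

Step 3. In the $i$-th non-critical slot, execute the $i$-th slot of the reference schedule, omitting jobs already processed.

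**Lemma 7.** *GuardJobs has makespan at most $\min\{2T-\frac12,\ T+\frac12C_{\mathcal A}+\frac34\}$.*

*Proof.* Let $g$ be the first slot with $g\ge T-1$, so that $g<T$. All jobs are released by time $g$, and all slots from $g$ onward are critical. Hence $C_{\max}\le g+\chi_g$. Both $g$ and $\chi_g$ are at most $T$. They differ by at least $1/2$, because $\chi_g$ is an integer. This proves the first bound.

Let $z$ be the number of critical slots before $g$. By time $g$, the reference schedule has been executed up to time $g-z$. Since $C'\ge T>g$, we have $\chi_g\le C'-g+z$, and so
$$C_{\max}\le C_{\mathcal A}+1+z.\tag{4}$$

We claim that a critical slot $u$ preceded by $y$ critical slots satisfies $\chi_u\le u+\frac12-y$. For $y=0$, this follows from $\chi_u\le T_u\le u+1$ and integrality.

Assume the claim for $u$, and let $u'$ be the next critical slot. The jobs released by time $u$ that still wait after slot $u$ need at most $\max\{\chi_u-1,0\}$ slots. This is at most $u-\frac12-y$, since only $u-\frac12$ slots precede $u$ and thus $y\le u-\frac12$.

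As $T_{u'}\le u'+1$, the jobs released in $(u,u']$ have a schedule that starts strictly after $u$ and ends by $u'+1$. They therefore need at most $u'-u$ slots. Adding the two amounts gives $\chi_{u'}\le u'+\frac12-(y+1)$, which proves the claim.

Applied to $g$, the claim gives $C_{\max}\le2T+\frac12-z$. Averaging this with (4) proves the second bound. □

Suppose that $\mathcal A$ is $(1.8,\beta)$-competitive, and put $\gamma=\beta/2+3/4$. If $T\ge20\gamma$, then Lemma 7 gives $C_{\max}\le1.9T+\gamma\le1.95T$. Otherwise it gives
$$C_{\max}\le2T-\frac12\le\Bigl(2-\frac1{40\gamma}\Bigr)T.$$
Since $\gamma\ge1/2$, the ratio is at most $2-1/(40\gamma)$ in both cases. Taking $\mathcal A$ from Theorem 4 or Theorem 5 with $\varepsilon=0.3$, we conclude:

**Theorem 6.** *For equal-length jobs with arbitrary processing sets on $m\ge2$ batch machines of equal speed and arbitrary capacities, there is a deterministic online algorithm with competitive ratio $2-\Omega(1/\log m)$. Its running time is $2^m$ times a polynomial. For structured processing sets on such machines, there is a deterministic polynomial-time algorithm whose ratio is an absolute constant below 2.*

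## 6. Conclusions

When the number of machines is unbounded, the optimal competitive ratio for online makespan scheduling of equal-length jobs with processing sets is 2. Neither randomization nor a limit of two eligible machines per job lowers it. Every fixed ratio strictly between 3/2 and 2 becomes attainable with an additive term of $\Theta(\log m)$ processing times, and this order is optimal. For the four structured types of processing sets, the additive term does not depend on $m$.

Three questions remain. First, on $m$ identical machines the optimal ratio lies between $2-O(\sqrt{\log\log m/\log m})$ and $2-\Omega(1/\log m)$, and we have not closed this gap. Second, our results do not determine the additive term at $c=3/2$ exactly. Third, we do not know whether a deterministic algorithm can attain the bound of Theorem 4 in time polynomial in $m$.
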